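\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\g}{\nabla}
\newcommand{\tw}{\tilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Linear Dependence on the Condition Number for SVRG\\ with Barzilai-Borwein Second Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SVRG-2BB, the method of Tankaria and Yamashita that corrects the stochastic variance reduced gradient (SVRG) by a Barzilai-Borwein approximation of the Hessian. For $n$ components and condition number $\kappa$, their theorem gives $O((n+\kappa^3)\log(1/\epsilon))$ gradient evaluations, and the theory of sums of nonconvex functions lowers this to $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$. We prove that the unmodified method, with a constant step size and either snapshot rule, needs only $(n+\kappa)\kappa^{o(1)}\log(1/(\epsilon\delta))$ evaluations with probability $1-\delta$. The exponent of $\kappa$ is optimal for this method. We also show that the variants with the exact or diagonal Hessian need $\Omega(\sqrt n\,\kappa/\sqrt{\log\kappa})$ evaluations in the worst case. Thus the scalar approximation is the only one of the three that essentially retains the complexity of SVRG.
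\end{abstract}

\section{Introduction}
Training a supervised learning model usually leads to an empirical risk minimization problem
\begin{equation}\label{prob}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
where $f_i$ is the loss on the $i$-th sample. Ridge regression and $\ell_2$-regularized logistic regression are typical examples. We consider convex $f_i$ with $L$-Lipschitz gradients and a $\mu$-strongly convex $F$. We write $\kappa=L/\mu$ and denote the minimizer by $w_*$.

A full gradient step costs $n$ component gradients. A stochastic gradient step \cite{RM} costs one, but its variance prevents linear convergence. SVRG \cite{JZ} stores the full gradient at a snapshot $\tw$ and moves along
\[
v_i^{svrg}(w)=\g f_i(w)-\g f_i(\tw)+\g F(\tw).
\]
It reduces the optimality gap by a factor $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Hannah et al.\ \cite{HLOY} sharpened this to $O(n+n\log(1/\epsilon)/\log(n/\kappa))$ for $n\ge2\kappa$.

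Second order information can enter such a method in several ways. It can set the step size, as in SVRG-BB \cite{TMDQ}. It can define a Newton-type step; recent near-optimal methods of this kind \cite{TK,ZCLZ} use full Hessians and second order smoothness. It can also correct the gradient estimate. Gower, Le Roux and Bach \cite{GLB} took the last route with exact Hessians (SVRG-2) and their diagonals (SVRG-2D), and obtained a faster local rate for generalized linear models. Tankaria and Yamashita \cite{TY} replaced the Hessians by Barzilai-Borwein (BB) scalars \cite{BB}. Their method, SVRG-2BB, needs only gradients and $O(d)$ memory.

The main theorem of \cite{TY} gives global linear convergence of these corrected methods, but its rate for SVRG-2BB is much slower than that of SVRG. So is the best rate that, to our knowledge, follows from other work. Table~\ref{tab} summarizes the situation.

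\begin{table}[h]
\centering
\caption{Worst-case numbers of component evaluations, without logarithmic factors}\label{tab}
\smallskip
\begin{tabular}{|l||c|c|}
\hline
 & SVRG-2D & SVRG-2BB\\
\hline\hline
Upper bound from \cite{TY} & $n+\kappa^3$ & $n+\kappa^3$\\
Upper bound from \cite{AZ} (see Section 2) & $n+\sqrt n\,\kappa$ & $n+\sqrt n\,\kappa$\\
\hline
Upper bound (Theorem~\ref{main}) & -- & $(n+\kappa)\kappa^{o(1)}$\\
Lower bound (Section 5) & $n+\sqrt n\,\kappa$ & $n+\kappa$\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove that SVRG-2BB attains relative accuracy $\epsilon$ with probability $1-\delta$ after
\[
(n+\kappa)\,e^{O(\sqrt{\log 2\kappa})}\log\frac{2}{\epsilon\delta}
\]
component gradients. For $n=\kappa$ this lowers the best previous bound from $n^{3/2}$ to $n^{1+o(1)}$. For $n\ge\kappa^{1+a}$ with fixed $a>0$, we match the bound of \cite{HLOY} for SVRG up to a constant. Both bounds also hold in expectation for the snapshot with the smallest gradient.
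\item We show that a constant contraction of the expected gap per epoch, which is the form of guarantee in \cite{TY}, requires epochs of length $\Omega(\kappa^2/\log\kappa)$. Our theorem needs length $\kappa^{1+o(1)}$.
\item We show that our theorem fails for SVRG-2 and SVRG-2D.
\end{itemize}

Section 2 recalls the methods and their known rates. Section 3 isolates the properties of the BB approximation that we use. Section 4 contains the convergence analysis, Section 5 compares the methods on worst-case examples, and Section 6 concludes.

\section{The existing methods and their rates}
All methods above are instances of the following scheme from \cite{TY}. We write $\E_i$ for the average over $i\in\{1,\dots,n\}$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Given $\tw_0$, a step size $\eta>0$ and an epoch length $m$, epoch $k=0,1,\dots$ is:
\begin{enumerate}
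\item Set $w_0=\tw=\tw_k$. Compute $\g F(\tw)$, choose matrices $\tilde A_i$, and let $\tilde A=\E_i\tilde A_i$.
\item For $t=0,\dots,m-1$, draw $i_t$ uniformly and independently, and set $w_{t+1}=w_t-\eta v_{i_t}(w_t)$, where
\[
v_i(w)=v_i^{svrg}(w)+(\tilde A-\tilde A_i)(w-\tw).
\]
\item Set $\tw_{k+1}=w_m$ (option 1), or $\tw_{k+1}=w_t$ for an independent uniform $t\in\{0,\dots,m-1\}$ (option 2).
\end{enumerate}
\end{minipage}}
\medskip

SVRG takes $\tilde A_i=0$, SVRG-2 takes $\tilde A_i=\g^2f_i(\tw)$, and SVRG-2D takes the diagonal part of $\g^2f_i(\tw)$. Throughout, $\Delta_k=F(\tw_k)-F(w_*)$.

Theorem 4.1 of \cite{TY} assumes that subtracting $\tilde A_i(w-\tw)$ from $\g f_i(w)-\g f_i(\tw)$ multiplies its second moment by at most $\alpha$. For option 2 and small $\eta$ it gives $\E\Delta_k\le\beta^k\Delta_0$, where
\[
\beta=\frac{(\mu\eta m)^{-1}+2\alpha\eta L}{1-\eta L(2\alpha+1)}.
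\]
This is useful when $m$ is at least of order $(1+\alpha)\kappa$. For SVRG-2BB and SVRG-2D, the argument in \cite{TY} gives $\alpha=4\kappa^2$. (The value printed there is $4L^2/\mu$, but the strong convexity step yields $\mu^2$ in the denominator.) The resulting complexity is $O((n+\kappa^3)\log(1/\epsilon))$.

Better rates come from viewing an epoch as SVRG applied to the possibly nonconvex functions $f_i(w)-\frac12w^T(\tilde A_i-\tilde A)w$. Allen-Zhu and Yuan \cite{AY} obtain $O((n+\kappa^2)\log(1/\epsilon))$ for such sums with averaged snapshots. Allen-Zhu \cite[Lemma 3.3 and (1.2)]{AZ} obtains $O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ with geometric epoch lengths. These arguments use only $\|\tilde A_i\|\le L$, so they cannot distinguish the three approximations.

\section{The Barzilai-Borwein approximation as scalar noise}

\subsection{SVRG-2BB}
In epoch $k$, SVRG-2BB takes $\tilde A_i=a_i\mathrm I$ with
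\[
a_i=\frac{\ip{s^k}{\g f_i(\tw_k)-\g f_i(\tw_{k-1})}}{\|s^k\|^2},\qquad s^k=\tw_k-\tw_{k-1}.
\]
We set $a_i=0$ if $k=0$ or $s^k=0$. The mean of the $a_i$ is computed from the two stored full gradients, so an epoch costs at most $n+3m$ component gradients. With $\xi_i=a_i-\E_ja_j$ and $\sigma_k^2=\E_i\xi_i^2$, the direction is
\begin{equation}\label{dir}
v_i(w)=v_i^{svrg}(w)-\xi_i(w-\tw).
\end{equation}
Since $0\le a_i\le L$, we have $|\xi_i|\le L$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{secant}
\sigma_k^2\|s^k\|^2\le N(\tw_k,\tw_{k-1}),\qquad\text{where } N(w,z)=\E_i\|\g f_i(w)-\g f_i(z)\|^2 .
\end{equation}

\subsection{Idea of the analysis}
By \eqref{dir}, each step multiplies $w-\tw$ by the scalar $1+\eta\xi_i$. Products of these factors have mean one and exponentially growing second moments, yet they are typically small. Their typical effect is to pull the iterate back to the snapshot. We show that an epoch behaves like a proximal step whose parameter is limited to about $1/(\eta\sigma_k^2)$.

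If this limit stayed small, the method would be slow. Inequality \eqref{secant} prevents that. Either an epoch removes almost all of the error that a proximal step with its parameter can remove, or the next parameter is much larger. An induction over the size of the parameter then gives the rate.

Several ingredients are borrowed. Heavy tails caused by multiplicative noise go back to Kesten \cite{Ke} and were studied for stochastic gradient methods in \cite{GSZ,HM}. The view of an epoch as one long step is from \cite{AZ}. The Moreau envelope was used as a potential for stochastic methods in \cite{DD}. Our treatment of option 1 uses the standard coupling for iterated random functions \cite{DF}.

\section{Convergence analysis}

\begin{asm}\label{asm}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex.
\end{asm}

Unlike \cite{TY}, we do not require the components to be strongly convex or twice differentiable. Define
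\[
S(w,z)=\ip{\g F(w)-\g F(z)}{w-z},\qquad D(w,z)=F(w)-F(z)-\ip{\g F(z)}{w-z}.
\]
The next lemma is \cite[Theorem 2.1.5]{Ne}, applied to each $f_i$ and averaged.

\begin{lemma}\label{coco}
For all $w,z$ and $i$, $\|\g f_i(w)-\g f_i(z)\|^2\le L\ip{\g f_i(w)-\g f_i(z)}{w-z}$. Moreover, $N(w,z)\le LS(w,z)$ and $N(w,z)\le2LD(w,z)$.
\end{lemma}

For $s>0$ let $F_s(x)=\min_y\{F(y)+\|y-x\|^2/(2s)\}$, and let $P_s(x)$ be the minimizer. We measure the error at scale $s$ by
\[
G_s(x)=F(x)-F_s(x)=\max_y\Big\{F(x)-F(y)-\frac{\|y-x\|^2}{2s}\Big\}.
\]

\begin{lemma}\label{prox}
Let $0<s\le s'$, $z=P_s(x)$ and $z'=P_{s'}(x)$. Then
\begin{itemize}
\item[(i)] $\g F(z)=(x-z)/s$ and $G_s(x)=D(x,z)+\|x-z\|^2/(2s)$;
\item[(ii)] $G_s(x)\le G_{s'}(x)\le(s'/s)G_s(x)$ and $\|x-z'\|\le(s'/s)\|x-z\|$;
\item[(iii)] $\|\g F(x)\|^2\le4LG_{1/L}(x)$;
\item[(iv)] $(1-\frac1{\mu s})(F(x)-F(w_*))\le G_s(x)\le F(x)-F(w_*)$.
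\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the optimality condition. In (ii), monotonicity of $G_s$ is clear. The second inequality follows by taking $y=x+(s/s')(z'-x)$ in $G_s(x)$ and using convexity. Put $\rho=\|x-z\|$ and $\rho'=\|x-z'\|$. From $S(z,z')\ge0$, (i) and Cauchy--Schwarz we get $(\rho/s-\rho'/s')(\rho-\rho')\le0$, which excludes $\rho'>(s'/s)\rho$. For (iii), take $y=x-\g F(x)/(2L)$ and use smoothness. For (iv), take $y=w_*$ and use strong convexity.
\end{proof}

For the rest of this section we consider SVRG-2BB with
\begin{equation}\label{par}
\eta\le\frac1{\Gamma L},\qquad m\ge\frac{\Gamma}{\eta\mu},\qquad \Gamma\ge\exp\big(C_0\sqrt{\log2\kappa}\big),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Set
\[
\nu=\Gamma^{-1},\quad \Lambda=\Gamma^{1/27},\quad \theta=\Lambda^{-1/7},\quad H=\Gamma/\mu,\quad
J=\Big\lfloor\frac{\log\kappa}{\log\Lambda}\Big\rfloor+1,\quad K=2^J-1 .
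\]
Condition \eqref{par} implies $J\le1+729C_0^{-2}\log\Lambda$. By taking $C_0$ large, we may therefore assume that $\Lambda$ exceeds any given absolute constant and that
\begin{equation}\label{large}
\log\kappa\le(\log\Gamma)^2,\qquad 400\cdot4^J\le\Lambda^{1/200}.
\end{equation}
The letter $C$ denotes absolute constants that do not depend on $C_0$.

\subsection{One epoch}
We attach to epoch $k$ the quantities
\[
h_k=\min\Big\{H,\frac1{\eta\sigma_k^2}\Big\},\quad z_k=P_{h_k}(\tw_k),\quad e_k=G_{h_k}(\tw_k),\quad
\rho_k=\|z_k-\tw_k\|,\quad r_k^2=\rho_k^2+\nu h_ke_k,
\]
with $1/0=\infty$. They are determined at the start of the epoch. In this subsection we condition on the earlier epochs, drop the index $k$, and put $\tau=h/\eta$. From \eqref{par}, $\sigma\le L$ and Lemma~\ref{prox}(i),
\begin{equation}\label{range}
\Gamma/L\le h\le H,\qquad \Gamma^2\le\tau\le m,\qquad \eta^2\sigma^2\le1/\tau,\qquad r^2\le3he .
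\end{equation}
If $\tw=w_*$, all later iterates equal $w_*$. So in the proofs we assume $\tw\ne w_*$, and then $\rho,r>0$.

We begin with the SVRG part of the direction.

\begin{lemma}\label{var}
Let $0<s\le h$ and $y=P_s(\tw)$. For every $w$,
\[
N(w,\tw)\le2LS(w,y)+4Le,\qquad \E_i\|v_i^{svrg}(w)\|^2\le4LS(w,y)+16Le .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{coco}, $N(w,\tw)\le2N(w,y)+2N(\tw,y)\le2LS(w,y)+4LD(\tw,y)$. Also $\E_i\|v_i^{svrg}(w)\|^2\le2N(w,\tw)+2\|\g F(\tw)\|^2$. Finally, Lemma~\ref{prox} gives $D(\tw,y)\le G_s(\tw)\le e$ and $\|\g F(\tw)\|^2\le4Le$.
\end{proof}

Because $\xi_i$ is a scalar, the inner iteration contracts in the first moment.

\begin{lemma}\label{contr}
The maps $\Psi_i(w)=w-\eta v_i(w)$ satisfy $\E_i\|\Psi_i(w)-\Psi_i(w')\|\le(1-\eta\mu/2)\|w-w'\|$. Consequently $\E\|w_t-\tw\|\le2\|\g F(\tw)\|/\mu$ for all $t$, and $\E\sqrt{\Delta_{k+1}}\le3\kappa\sqrt{\Delta_k}$.
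\end{lemma}
\begin{proof}
Let $u=w-w'\neq0$, $y_i=\g f_i(w)-\g f_i(w')$ and $b_i=1+\eta\xi_i\ge1/2\ge\eta L$. Then $\Psi_i(w)-\Psi_i(w')=b_iu-\eta y_i$. By Lemma~\ref{coco},
\[
\|b_iu-\eta y_i\|^2\le b_i^2\|u\|^2-\eta b_i\ip{y_i}{u}\le\Big(b_i\|u\|-\frac{\eta\ip{y_i}{u}}{2\|u\|}\Big)^2 .
\]
The last bracket is nonnegative, and its mean is at most $(1-\eta\mu/2)\|u\|$. This proves the first claim.

Since $\Psi_i(\tw)=\tw-\eta\g F(\tw)$, we obtain $\E\|w_{t+1}-\tw\|\le(1-\eta\mu/2)\E\|w_t-\tw\|+\eta\|\g F(\tw)\|$, which gives the second claim. Using $\|\g F(\tw)\|^2\le2L\Delta_k$, we conclude that
\[
\E\sqrt{\Delta_{k+1}}\le\sqrt{L/2}\;\E\|\tw_{k+1}-w_*\|\le\sqrt{L/2}\Big(\sqrt{2\Delta_k/\mu}+2\sqrt{2L\Delta_k}/\mu\Big)\le3\kappa\sqrt{\Delta_k}.\qedhere
\]
\end{proof}

Next, a moment of order $1/2$ shows that the output is usually not far from $z$.

\begin{lemma}\label{near}
Let $w$ be the output of option 2. With probability at least $1-C\theta$,
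\[
\|w-z\|\le\theta^{-2}r\quad\text{and}\quad S(w,z)\le\theta^{-4}r^2/h .
\]
\end{lemma}
\begin{proof}
Put $X_t=(w_t-z,\,r)\in\R^{d+1}$, $V_t=\|X_t\|\ge r$ and $S_t=S(w_t,z)$. If $i_t=i$, then
\[
X_{t+1}=b_iX_t+\eta Y_i,\qquad b_i=1+\eta\xi_i,\qquad Y_i=\big(\xi_i(z-\tw)-v_i^{svrg}(w_t),\,-\xi_ir\big).
\]
The tangent line of the concave function $u\mapsto u^{1/4}$ at $b_i^2V_t^2$ gives
\[
V_{t+1}^{1/2}\le b_i^{1/2}V_t^{1/2}+V_t^{-3/2}\Big(\frac\eta2b_i^{-1/2}\ip{X_t}{Y_i}+\frac{\eta^2}4b_i^{-3/2}\|Y_i\|^2\Big).
\]
As $|\eta\xi_i|\le1/2$, we have $b_i^{1/2}\le1+\eta\xi_i/2-\eta^2\xi_i^2/16$, $|b_i^{-1/2}-1|\le\eta|\xi_i|$ and $b_i^{-3/2}\le4$. Replacing $b_i^{-1/2}$ by $1$ thus costs at most
\[
\frac{\eta^2}2V_t^{-1/2}|\xi_i|\|Y_i\|\le\frac{\eta^2\xi_i^2}{32}V_t^{1/2}+2\eta^2V_t^{-3/2}\|Y_i\|^2 .
\]
Averaging over $i$, we get
\[
\E_iV_{t+1}^{1/2}\le\Big(1-\frac{\eta^2\sigma^2}{32}\Big)V_t^{1/2}+V_t^{-3/2}\Big(\frac\eta2\ip{X_t}{\E_iY_i}+3\eta^2\E_i\|Y_i\|^2\Big).
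\]
Since $\|\g F(z)\|=\rho/h\le r/h$, we have $\ip{X_t}{\E_iY_i}=-\ip{\g F(w_t)}{w_t-z}\le-S_t+rV_t/h$. Lemma~\ref{var}, \eqref{range} and $\eta\nu e\le r^2/\tau$ give
\[
\eta^2\E_i\|Y_i\|^2\le\eta^2(8LS_t+32Le+3\sigma^2r^2)\le8\eta\nu S_t+35r^2/\tau .
\]
With $\nu\le1/96$ and $V_t\ge r$, it follows that
\begin{equation}\label{drift}
\E_iV_{t+1}^{1/2}\le\Big(1-\frac{\eta^2\sigma^2}{32}\Big)V_t^{1/2}-\frac\eta4S_tV_t^{-3/2}+\frac{106\,r^{1/2}}{\tau}.
\end{equation}

If $h<H$, then $\eta^2\sigma^2=1/\tau$. If $h=H$, then $\mu\ge1/h$, so $\eta S_t\ge(V_t^2-r^2)/\tau$. In both cases \eqref{drift} yields
\[
\E_iV_{t+1}^{1/2}\le\Big(1-\frac1{32\tau}\Big)V_t^{1/2}+\frac{107\,r^{1/2}}\tau .
\]
As $V_0\le\sqrt2\,r$, we obtain $\E V_t^{1/2}\le Cr^{1/2}$ for all $t$. Summing \eqref{drift} and using $\eta m\ge h$ also gives
\[
\frac1m\sum_{t<m}\E\big[S_tV_t^{-3/2}\big]\le Cr^{1/2}/h .
\]
By Markov's inequality, with probability at least $1-C\theta$ the output time $t$ satisfies $V_t^{1/2}\le r^{1/2}/\theta$ and $S_tV_t^{-3/2}\le r^{1/2}/(\theta h)$. These two bounds imply the claim.
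\end{proof}

To use \eqref{secant}, we also need a lower bound on the distance travelled.

\begin{lemma}\label{far}
Let $w$ be the output of option 2. With probability at least $1-C\theta$,
\[
r^2\le4\theta^{-6}\big(\|w-\tw\|^2+\nu he\big).
\]
\end{lemma}
\begin{proof}
If $\nu he>\theta^4\rho^2$, the inequality always holds. So assume $\nu he\le\theta^4\rho^2$. Put
\[
h'=\theta^3h,\quad z'=P_{h'}(\tw),\quad\rho'=\|z'-\tw\|,\quad B=\{y:\|y-\tw\|\le\rho'/2\}.
\]
Lemma~\ref{prox}(ii) gives $\rho'\ge\theta^3\rho$, so it suffices to show that $\Prob(w\in B)\le C\theta$. Let $\ell=\lceil\theta^2\tau\rceil$. By \eqref{range}, $\ell\le2\theta^2\tau\le m$. We first run the Markov chain $w_{t+1}=\Psi_{i_t}(w_t)$ from an arbitrary $w_0\in B$ and count its visits to $B$ in $\ell$ steps.

Put $Q_t=\|w_t-z'\|^2+\theta^{-2}\rho'^2$ and $S'_t=S(w_t,z')$. By \eqref{dir}, Lemma~\ref{var} and $\eta\nu e\le\theta^{-2}\rho'^2/\tau$,
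\begin{equation}\label{second}
\eta^2\E_i\|v_i(w_t)\|^2\le8\eta\nu S_t'+32\eta\nu e+\frac4\tau\big(\|w_t-z'\|^2+\rho'^2\big)\le8\eta\nu S'_t+\frac{36Q_t}\tau .
\end{equation}
Moreover, $2\eta\|\g F(z')\|\|w_t-z'\|=2\rho'\|w_t-z'\|/(\theta^3\tau)\le Q_t/(\theta^2\tau)$. Expanding $\|w_{t+1}-z'\|^2$ therefore gives
\[
\E_iQ_{t+1}\le\Big(1+\frac{37}{\theta^2\tau}\Big)Q_t-\eta S_t'.
\]
Since $Q_0\le4\theta^{-2}\rho'^2$ and $\ell\le2\theta^2\tau$, both $\max_{t\le\ell}\E Q_t$ and $\eta\sum_{t<\ell}\E S'_t$ are at most $C\theta^{-2}\rho'^2$. Summing \eqref{second} and using $\nu\le\theta^2$, we find
\begin{equation}\label{total}
\eta^2\sum_{t<\ell}\E\|v_{i_t}(w_t)\|^2\le C\rho'^2 .
\end{equation}

Let $d_t$ be the distance from $w_t$ to the convex set $\{y:F(y)\le F(z')\}$, and let $y_t$ be the nearest point. Convexity gives $\ip{\g F(w_t)}{w_t-y_t}\ge(F(w_t)-F(z'))_+$. If $w_t\in B$, then
\[
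F(w_t)-F(z')\ge\ip{\tw-z'}{w_t-z'}/h'\ge\rho'^2/(2h').
\]
Hence
\[
\E_id_{t+1}^2\le\E_i\|w_{t+1}-y_t\|^2\le d_t^2-\frac{\eta\rho'^2}{h'}\mathbf 1\{w_t\in B\}+\eta^2\E_i\|v_i(w_t)\|^2 .
\]
By $d_0\le3\rho'/2$ and \eqref{total}, the expected number of $t<\ell$ with $w_t\in B$ is at most $Ch'/\eta\le C\theta\ell$.

Now split the actual epoch into at most $2m/\ell$ blocks of length at most $\ell$. Apply the strong Markov property at the first visit to $B$ in each block. The expected number of visits in the epoch is then at most $C\theta m$, as required.
\end{proof}

We call epoch $k$ \emph{good} if
\begin{equation}\label{good}
\|\tw_{k+1}-z_k\|^2\le\Lambda r_k^2,\qquad S(\tw_{k+1},z_k)\le\Lambda r_k^2/h_k,\qquad r_k^2\le\Lambda\big(\|s^{k+1}\|^2+\nu h_ke_k\big).
\end{equation}
An epoch that starts at $w_*$ is always good.

\begin{lemma}\label{goodprob}
For either option, an epoch is good with conditional probability at least $1-C\theta$.
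\end{lemma}
\begin{proof}
For option 2, combine Lemmas~\ref{near} and~\ref{far}.

For option 1, let $t$ be independent and uniform on $\{0,\dots,m-1\}$. Let $w'$ be obtained by applying the last $t$ maps of the epoch to $\tw$. Then $w'$ has the law of the output of option 2. Lemma~\ref{contr} gives
\[
\E\big[\|w_m-w'\|\;\big|\;t\big]\le e^{-\eta\mu t/2}\cdot2\|\g F(\tw)\|/\mu\le4\kappa r\exp(-\eta\mu t/2),
\]
because $\|\g F(\tw)\|^2\le4Le\le4L^2\nu he\le4L^2r^2$. We have $\Prob(t<\theta m)\le2\theta$ and $\eta\mu m\ge\Gamma$. Therefore
\[
\Prob\Big(\|w_m-w'\|>\frac r{\kappa\Gamma}\Big)\le2\theta+4\kappa^2\Gamma\exp(-\theta\Gamma/2)\le3\theta,
\]
where we used $\theta\Gamma\ge\sqrt\Gamma$ and \eqref{large}.

Suppose that $\|w_m-w'\|\le r/(\kappa\Gamma)$ and that $w'$ satisfies the conclusions of Lemmas~\ref{near} and~\ref{far}. Then $\|w_m-z\|\le2\theta^{-2}r$. Since $L\|w_m-w'\|\le r/h$,
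\[
S(w_m,z)\le S(w',z)+L\|w_m-w'\|\big(\|w_m-z\|+\|w'-z\|\big)\le4\theta^{-4}r^2/h .
\]
Finally, $r^2\le4\theta^{-6}(2\|w_m-\tw\|^2+2r^2/\Gamma^2+\nu he)$, and hence $r^2\le16\theta^{-6}(\|w_m-\tw\|^2+\nu he)$. As $\Lambda=\theta^{-7}$ and $\theta\le1/16$, these bounds imply \eqref{good}.
\end{proof}

\subsection{Consecutive good epochs}
This subsection is deterministic. Its first lemma is the only place where \eqref{secant} is used.

\begin{lemma}\label{key}
If epoch $k$ is good, then
\begin{align}
F(\tw_{k+1})&\le F(z_k)+2\Lambda r_k^2/h_k,\label{value}\\
r_k^2&\le11\Lambda^2\nu\max\{h_k,h_{k+1}\}\,e_k.\label{dich}
\end{align}
If in addition $T/\Lambda<h_k\le T$ and $h_{k+1}\le T$, then $G_T(\tw_{k+1})\le\Lambda^5\nu\,G_T(\tw_k)$.
\end{lemma}
\begin{proof}
Convexity gives $F(\tw_{k+1})-F(z_k)\le S(\tw_{k+1},z_k)+(r_k/h_k)\|\tw_{k+1}-z_k\|$. So \eqref{value} follows from \eqref{good}.

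If $h_{k+1}<H$, then $h_{k+1}\eta\sigma_{k+1}^2=1$. By \eqref{secant}, Lemma~\ref{var} and $S(\tw_{k+1},z_k)\le3\Lambda e_k$,
\[
\|s^{k+1}\|^2\le h_{k+1}\eta N(\tw_{k+1},\tw_k)\le10\Lambda\nu h_{k+1}e_k .
\]
The third inequality of \eqref{good} now gives \eqref{dich}. If $h_{k+1}=H$, then $e_k\ge D(\tw_k,z_k)\ge\mu\rho_k^2/2$ and $1/\mu=\nu H$. Thus $r_k^2\le3\nu He_k$, and \eqref{dich} holds again.

For the last claim, note that every $y$ satisfies
\[
F(y)\ge F(z_k)-\frac{r_k}{h_k}\big(\|y-\tw_{k+1}\|+\sqrt\Lambda\,r_k\big).
\]
Insert this and \eqref{value} into the definition of $G_T(\tw_{k+1})$, and maximize over $\|y-\tw_{k+1}\|$. We get
\[
G_T(\tw_{k+1})\le\frac{3\Lambda r_k^2}{h_k}+\frac{Tr_k^2}{2h_k^2}\le\frac{4\Lambda^2r_k^2}{T}\le44\Lambda^4\nu e_k\le\Lambda^5\nu\,G_T(\tw_k).\qedhere
\]
\end{proof}

Even a good epoch may increase $F$. The next lemma shows that these increases do not compound.

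\begin{lemma}\label{mono}
Let $0\le l-k\le K$. If epochs $k,\dots,l-1$ are good and $h_k,\dots,h_l\le T$, then $G_T(\tw_l)\le\Lambda^7G_T(\tw_k)$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(8\Lambda)$ and
\[
\Phi_j=(1-\gamma)F_{h_j}(\tw_j)+\gamma F(\tw_j)=F_{h_j}(\tw_j)+\gamma e_j .
\]
We claim that a good epoch $j$ satisfies
\begin{equation}\label{desc}
\Phi_{j+1}\le\Phi_j-\gamma e_j/2 .
\end{equation}
Suppose first that $h_{j+1}\ge2\Lambda h_j$. Taking $y=z_j$ in the definition of the envelope gives $F_{h_{j+1}}(\tw_{j+1})\le F(z_j)+r_j^2/(4h_j)$. Together with \eqref{value}, this yields
\[
\Phi_{j+1}\le F(z_j)+r_j^2/(2h_j)=F_{h_j}(\tw_j)+\nu e_j/2 .
\]
Otherwise, \eqref{value} and \eqref{dich} give $\Phi_{j+1}\le F(\tw_{j+1})\le F_{h_j}(\tw_j)+44\Lambda^4\nu e_j$. Since $\nu=\Lambda^{-27}$, \eqref{desc} holds in both cases.

Let $\Sigma=e_k+\dots+e_l$. Summing \eqref{desc} and using $\Phi_k\le F(\tw_k)$, we obtain
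\[
F(z_l)\le F_{h_l}(\tw_l)\le F(\tw_k)-\frac{\Sigma}{16\Lambda},\qquad F(\tw_l)=F_{h_l}(\tw_l)+e_l\le F(\tw_k)+\Sigma .
\]
For $k\le j<l$ we have $\|s^{j+1}\|^2\le4\Lambda r_j^2\le12\Lambda Te_j$. Also $\rho_l^2\le2Te_l$, and $K+1\le\Lambda$ by \eqref{large}. By Cauchy--Schwarz, both $\tw_l$ and $z_l$ lie within distance $R$ of $\tw_k$, where $R^2=12\Lambda^2T\Sigma$. With $T'=192\Lambda^3T$, it follows that
\[
192\Lambda^3G_T(\tw_k)\ge G_{T'}(\tw_k)\ge F(\tw_k)-F(z_l)-\frac{R^2}{2T'}\ge\frac{\Sigma}{32\Lambda}.
\]
Finally, $\|y-\tw_l\|^2\ge\frac12\|y-\tw_k\|^2-R^2$ for all $y$. Hence
\[
G_T(\tw_l)\le\Sigma+G_{2T}(\tw_k)+\frac{R^2}{2T}\le2G_T(\tw_k)+7\Lambda^2\Sigma\le C\Lambda^6G_T(\tw_k)\le\Lambda^7G_T(\tw_k).\qedhere
\]
\end{proof}

We now carry out the induction over scales.

\begin{lemma}\label{block}
If epochs $k,\dots,k+K-1$ are good, then $\Delta_{k+K}\le\Lambda^{-7}\Delta_k$.
\end{lemma}
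\begin{proof}
For $0\le j\le J$ let $T_j=H\Lambda^{j-J}$ and $K_j=2^j-1$. We prove the following statement for every $k$, by induction on $j$: if epochs $k,\dots,k+K_j-1$ are good and $h_k,\dots,h_{k+K_j}\le T_j$, then
\begin{equation}\label{ind}
G_{T_j}(\tw_{k+K_j})\le\Lambda^{-8}G_{T_j}(\tw_k).
\end{equation}
For $j=0$ the hypothesis never holds, because $T_0<H/\kappa=\Gamma/L\le h_k$. Let $j\ge1$.

\emph{Case 1: $h_l>T_{j-1}$ for some $k\le l<k+K_j$.} Apply Lemma~\ref{mono} from $k$ to $l$, the last claim of Lemma~\ref{key} to epoch $l$, and Lemma~\ref{mono} from $l+1$ to $k+K_j$, all with $T=T_j$. The total factor is $\Lambda^7\cdot\Lambda^5\nu\cdot\Lambda^7=\Lambda^{-8}$.

\emph{Case 2: $h_l\le T_{j-1}$ for all $k\le l\le k+K_j-1=k+2K_{j-1}$.} Apply Lemma~\ref{mono} to the last epoch, then Lemma~\ref{prox}(ii), and then the induction hypothesis twice:
\[
G_{T_j}(\tw_{k+K_j})\le\Lambda^8G_{T_{j-1}}(\tw_{k+2K_{j-1}})\le\Lambda^{-8}G_{T_{j-1}}(\tw_k)\le\Lambda^{-8}G_{T_j}(\tw_k).
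\]

This proves \eqref{ind}. For $j=J$ the condition $h_l\le T_J=H$ is automatic. Lemma~\ref{prox}(iv) then gives $\Delta_{k+K}\le2G_H(\tw_{k+K})\le2\Lambda^{-8}\Delta_k$.
\end{proof}

\subsection{Linear convergence}
We can now state the main result.

\begin{theorem}\label{main}
There are absolute constants $C_0$ and $C_1$ with the following property. Suppose that Assumption~\ref{asm} holds and that, for some $\Gamma\ge\exp(C_0\sqrt{\log2\kappa})$,
\[
\eta\le\frac1{\Gamma L}\qquad\text{and}\qquad m\ge\frac\Gamma{\eta\mu}.
\]
Then SVRG-2BB, with option 1 or option 2 and any initial point, converges R-linearly almost surely. Moreover, for all $\epsilon,\delta\in(0,1)$,
\[
\Prob(\Delta_k\le\epsilon\Delta_0)\ge1-\delta\qquad\text{whenever}\qquad
k\ge C_1\,\kappa^{57/\log\Gamma}\Big(1+\frac{\log(1/(\epsilon\delta))}{\log\Gamma}\Big).
\]
\end{theorem}
\begin{proof}
Let $\omega=1/(400JK)$. By \eqref{large}, $\Lambda^{-1/200}\le\omega\le1/400$. Since $3\kappa\le\Lambda^{2J}$, we also have
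\begin{equation}\label{loss}
(3\kappa)^{2\omega K}\le\Lambda^{1/100}.
\end{equation}
Condition on the history before epoch $k$, assume $\Delta_k>0$, and put $Z=\Delta_{k+K}/\Delta_k$. Let $\mathcal B$ be the event that one of the next $K$ epochs is not good. Lemma~\ref{goodprob} and \eqref{large} give $\Prob(\mathcal B)\le CK\theta\le\Lambda^{-1/14}$. Outside $\mathcal B$, Lemma~\ref{block} gives $Z\le\Lambda^{-7}$. Iterating Lemma~\ref{contr} gives $\E Z^{1/2}\le(3\kappa)^K$. By the Cauchy--Schwarz and Jensen inequalities and \eqref{loss},
\[
\E Z^\omega\le\Lambda^{-7\omega}+(\E Z^{2\omega})^{1/2}\,\Prob(\mathcal B)^{1/2}
\le\Lambda^{-7\omega}+\Lambda^{1/100-1/28}\le\Lambda^{-7\omega}+\Lambda^{-1/40}\le\Lambda^{-\omega}.
\]
The last step holds because $\Lambda^{-\omega}-\Lambda^{-7\omega}\ge6\omega\Lambda^{-7\omega}\log\Lambda\ge\Lambda^{-9/400}$.

Apply this bound to each complete block of $K$ epochs. Apply Lemma~\ref{contr}, Jensen's inequality and \eqref{loss} to the remaining epochs. For every $k$ we obtain
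\begin{equation}\label{frac}
\E\Delta_k^\omega\le\Lambda^{1/100-\omega\lfloor k/K\rfloor}\Delta_0^\omega .
\end{equation}
Markov's inequality and the Borel--Cantelli lemma now give almost sure R-linear convergence. Markov's inequality also gives $\Prob(\Delta_k>\epsilon\Delta_0)\le\delta$ as soon as
\[
\Big\lfloor\frac kK\Big\rfloor\ge\frac1\omega\Big(\frac1{100}+\frac{\log(1/(\epsilon\delta))}{\log\Lambda}\Big).
\]
It remains to note that $\log\Lambda=\frac1{27}\log\Gamma$ and $K/\omega\le400\cdot8^J\le3200\,\kappa^{57/\log\Gamma}$.
\end{proof}

\begin{corollary}\label{cor}
Under Assumption~\ref{asm}, SVRG-2BB attains $\Delta_k\le\epsilon\Delta_0$ with probability at least $1-\delta$ within the following numbers of component gradients.
\begin{itemize}
\item[(i)] With $\Gamma=\exp(C_0\sqrt{\log2\kappa})$, $\eta=1/(\Gamma L)$ and $m=\lceil\Gamma^2\kappa\rceil$:
\[
(n+\kappa)\exp\big(O(\sqrt{\log2\kappa})\big)\log\frac2{\epsilon\delta}.
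\]
\item[(ii)] If $a>0$, $n\ge\kappa^{1+a}$ and $n$ exceeds a constant depending on $a$, then with $m=2n$ and $\eta=1/\sqrt{mL\mu}$:
\[
O_a\Big(n+\frac{n\log(1/(\epsilon\delta))}{\log n}\Big).
\]
\end{itemize}
Let $\hat w$ be a snapshot with the smallest gradient norm among $\tw_0,\dots,\tw_k$. Then $\E[F(\hat w)-F(w_*)]\le\epsilon\Delta_0$ is attained within bounds of the same form, with $\delta$ omitted.
\end{corollary}
\begin{proof}
An epoch costs at most $n+3m$ gradients, which gives (i). For (ii), take $\Gamma=\sqrt{m/\kappa}\ge n^{a/(2+2a)}$. Then \eqref{par} holds for large $n$, and $\kappa^{57/\log\Gamma}\le\exp(114/a)$.

For the last claim, $2\mu(F(\hat w)-F(w_*))\le\|\g F(\hat w)\|^2\le2L\min\{\Delta_0,\Delta_k\}$. It is therefore enough to apply Theorem~\ref{main} with both $\epsilon$ and $\delta$ replaced by $\epsilon/(2\kappa)$. The additional term $O(\log(2\kappa)/\log\Gamma)$ is absorbed in each bound.
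\end{proof}

\section{Comparison on worst-case examples}
In this section $\kappa\ge8$, and every component is $\mu$-strongly convex and infinitely differentiable with $L$-Lipschitz gradient. On $\R^2$ we use the coordinates $p,q$ along $(1,-1)/\sqrt2$ and $(1,1)/\sqrt2$.

\subsection{The exponent of $\kappa$}
If every $f_i$ equals $\frac\mu2p^2+\frac L2q^2$, all the methods reduce to gradient descent. Start from a point with $\mu p^2=Lq^2>0$. If $\eta\ge2/L$, then $|q|$ never decreases, so $\Delta_k\ge\Delta_0/2$. If $\eta<2/L$, then
\begin{equation}\label{gd}
\Delta_k\ge\tfrac12(1-\eta\mu)^{2mk}\Delta_0\ge\tfrac12\exp(-4\eta\mu mk)\,\Delta_0 .
\end{equation}
Accuracy $\epsilon\le1/4$ therefore costs $\Omega(n+\kappa\log(1/\epsilon))$ evaluations. Hence the exponent of $\kappa$ in Corollary~\ref{cor}(i) cannot be lowered. This example also shows that only $\eta<2/L$ can give a worst-case guarantee, and we assume this from now on.

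\subsection{SVRG-2D and SVRG-2}
Let $n$ be even. Let half of the components equal $f_+$ and half equal $f_-$, where
\begin{equation}\label{ex}
f_\pm=\mu p^2+\frac{\lambda_\pm}2q^2,\qquad\lambda_+=\frac L2,\quad\lambda_-=\frac L4 .
\end{equation}
Suppose that in some epoch $\tilde A_i-\tilde A=\xi_i\mathrm I$ with $\xi_i=\pm\sigma$ and $\sigma\le L/8$. Then the inner iterates satisfy $p_t=(1-U_t)p_0$, where
\begin{equation}\label{U}
U_0=0,\qquad U_{t+1}=(1-2\eta\mu+\eta\xi_{i_t})U_t+2\eta\mu .
\end{equation}
The multipliers are positive, so $U_t\ge0$.

\begin{theorem}\label{lowD}
Fix $\eta<2/L$, $m$, $k$, an even $n$, and either option. For each of SVRG-2D and SVRG-2 there is an instance on which
\[
\Prob(\Delta_k\le\Delta_0/4)\le300\,k\sqrt{m\log\kappa}\,/\kappa .
\]
Hence success with probability $1/2$ on all instances requires $k(n+m)\ge\sqrt n\,\kappa/(300\sqrt{\log\kappa})$.
\end{theorem}
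\begin{proof}
For SVRG-2D, use \eqref{ex} and start at $(p,q)=(1,0)$. The diagonal part of $\g^2f_\pm$ is $(\mu+\lambda_\pm/2)\mathrm I$. So \eqref{U} holds with $\sigma=L/16$ in every epoch. We claim that
\begin{equation}\label{minU}
\E\min\{U_t,1\}\le150\sqrt{m\log\kappa}\,/\kappa\qquad(t\le m).
\end{equation}
First, $\E U_t\le2\eta\mu m$. If $2\eta\mu<\kappa^{-2}$, the left side of \eqref{minU} is thus at most $\min\{1,m/\kappa^2\}\le\sqrt m/\kappa$.

Otherwise let $s=1-1/(2\log\kappa)\in[1/2,1)$, so that $(2\eta\mu)^s\le2\mathrm e\eta\mu$, where $\mathrm e=\exp(1)$. We have $U_{t+1}^s\le(1+\eta\xi_{i_t})^sU_t^s+(2\eta\mu)^s$. The binomial series gives $\E_i(1+\eta\xi_i)^s\le1-s(1-s)\eta^2\sigma^2/2$. Therefore
\[
\E\min\{U_t,1\}\le\E U_t^s\le\frac{16\,\mathrm e\,\mu\log\kappa}{\eta\sigma^2}.
\]
The geometric mean of this bound and $2\eta\mu m$ gives \eqref{minU}.

Let $U^{(j)}$ be the value of $U_t$ at the output of epoch $j$. After $k$ epochs,
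\[
|p|=\prod_{j<k}|1-U^{(j)}|\ge1-\sum_{j<k}\min\{U^{(j)},1\}.
\]
The event $\Delta_k\le\Delta_0/4$ forces the sum to be at least $1/2$, and Markov's inequality gives the stated bound.

For SVRG-2, work in the single variable $p$. Let $\mathcal P$ be the finite set consisting of $0$ and all values of $p$ that the preceding process can reach during $k$ epochs. Choose a smooth even $\psi$, supported in $[-1,1]$, with $\psi(0)=0$, $\psi''(0)=L/8$ and $-\mu\le\psi''\le L/8$. To construct it, let $\psi''$ be a narrow bump at $0$ plus a small correction away from $0$ that makes $\int_0^1\psi''(u)\,du=\int_0^1u\psi''(u)\,du=0$. For $\zeta>0$ less than half the smallest gap in $\mathcal P$, put
\[
f_-(p)=\mu p^2,\qquad f_+(p)=\mu p^2+\sum_{y\in\mathcal P}\zeta^2\psi\big((p-y)/\zeta\big).
\]
Then $\mu\le f_\pm''\le L$. On $\mathcal P$, both functions have the value and derivative of $\mu p^2$, while $f_+''-f_-''=L/8$. By induction, SVRG-2 started at $1$ follows \eqref{U} with $\sigma=L/16$ and stays in $\mathcal P$. The same probability bound follows.

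The last statement follows from $n+m\ge2\sqrt{nm}$.
\end{proof}

The instance for SVRG-2 has a large Hessian Lipschitz constant. It therefore does not conflict with rates that depend on this constant, such as those in \cite{GLB,TY}.

\subsection{The expected gap of SVRG-2BB}
Finally we show that the exponent $\omega$ in \eqref{frac} cannot be replaced by $1$.

\begin{theorem}\label{lowE}
Let $n$ be even, $m\ge12$ and $10^5/\kappa\le\eta L<2$. On \eqref{ex} there is an initial point for which SVRG-2BB, with either option, satisfies
\[
\E\Delta_2\ge\kappa^{-9}\exp(\eta^2L^2m/1500)\,\Delta_0 .
\]
Consequently, parameters that guarantee $\E\Delta_2\le\Delta_0/4$ on all instances have $m=\Omega(\kappa^2/\log\kappa)$.
\end{theorem}
\begin{proof}
Put $y=\eta L$, so that $\eta\mu\le10^{-5}y^2$. Start at $(p_0,q_0)=(y/4,1)$, where $\Delta_0\le L$. The first epoch is plain SVRG. In it,
\[
p_t=(1-2\eta\mu)^tp_0,\qquad 1-q_{t+1}=(1-\eta\lambda_\pm)(1-q_t)+3y/8 .
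\]
Thus $1-q_t\ge3y/8\ge|p_t-p_0|$ for $t\ge1$. With probability at least $1/2$, the output time is positive. In that case the second epoch has
\[
\sigma=\frac L8\cdot\frac{(q_t-q_0)^2}{\|s^1\|^2}\in\Big[\frac L{16},\frac L8\Big],
\]
and it starts with $p^2\ge\exp(-8\eta\mu m)\,y^2/16$. By \eqref{U},
\[
\operatorname{Var}U_{t+1}=\big((1-2\eta\mu)^2+\eta^2\sigma^2\big)\operatorname{Var}U_t+\eta^2\sigma^2(\E U_t)^2 .
\]
So $\operatorname{Var}U_2\ge y^4/(64\kappa^2)$, and the variance then grows by a factor of at least $\exp(y^2/300)$ per step. With probability at least $1/2$, the second output time is at least $2+m/4$. Since $\Delta_2\ge\mu p^2$ and $\E(1-U_t)^2\ge\operatorname{Var}U_t$,
\[
\frac{\E\Delta_2}{\Delta_0}\ge\frac{y^6}{4096\,\kappa^3}\exp\Big(\frac{y^2m}{1200}-8\eta\mu m\Big)\ge\kappa^{-9}\exp\Big(\frac{y^2m}{1500}\Big).
\]

Now suppose that $\E\Delta_2\le\Delta_0/4$ on all instances. By \eqref{gd}, $2>y\ge\kappa/(12m)$, so $m\ge12$ for large $\kappa$. The first part then forces $y<10^5/\kappa$ or $y^2m\le13500\log\kappa$. Combined with $y\ge\kappa/(12m)$, each alternative gives $m=\Omega(\kappa^2/\log\kappa)$.
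\end{proof}

\section{Conclusion}
We proved that SVRG-2BB has the complexity $(n+\kappa)\log(1/\epsilon)$ of SVRG up to a factor $\exp(O(\sqrt{\log2\kappa}))$, and that this factor becomes a constant when $n\ge\kappa^{1+a}$. The result holds even in a regime where the expected gap can become exponentially large. It relies on two properties of the BB correction: it is a scalar, and its variance is controlled by the previous displacement. With the diagonal or exact Hessian, the worst-case cost is about $n+\sqrt n\,\kappa$.

Our absolute constants are very large, so the theorem determines the order of the complexity and does not prescribe practical parameters. We do not know whether the subpolynomial factor can be removed, and we have not treated the variable step size method SVRG-2BBS of \cite{TY}.

\begin{thebibliography}{99}
\bibitem{AZ} Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.
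\bibitem{AY} Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. In \emph{ICML}, 2016.
\bibitem{BB} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
\bibitem{DF} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review}, 41:45--76, 1999.
\bibitem{GLB} R. M. Gower, N. Le Roux and F. Bach. Tracking the gradients using the Hessian: A new look at variance reducing stochastic methods. In \emph{AISTATS}, 2018.
\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. The heavy-tail phenomenon in SGD. arXiv:2006.04740, 2020.
\bibitem{HLOY} R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
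\bibitem{HM} L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. arXiv:2006.06293, 2020.
\bibitem{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem{Ke} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.
\bibitem{Ne} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.
\bibitem{TMDQ} C. Tan, S. Ma, Y.-H. Dai and Y. Qian. Barzilai-Borwein step size for stochastic gradient descent. In \emph{NIPS}, 2016.
\bibitem{TY} H. Tankaria and N. Yamashita. A stochastic variance reduced gradient using Barzilai-Borwein techniques as second order information. arXiv:2208.11075, 2022.
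\bibitem{TK} A. Tsedenov and D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.
\bibitem{ZCLZ} X. Zhang, L. Chen, Z. Li and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
\end{thebibliography}
\end{document}
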